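\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem*{Def}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}

\title{Identifiability and estimation in Probabilistic PCA with\\ Missing Not At Random data and unknown pivot variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With Missing Not At Random (MNAR) values, the distribution of the data can be recovered only if the missing-data mechanism is restricted. For probabilistic principal component analysis (PPCA) of rank $r$ in dimension $p$, Sportisse, Boyer and Josse proved identifiability when every MNAR variable is self-masked through a known link function. We show that it is enough for more than $r/2$ variables to be pivots, meaning that they are self-masked and do not affect the other masks. One need not know which variables these are. The masks are independent given the data, and those of the remaining variables may depend on all the remaining variables through arbitrary positive functions. For $r\ge2$ and almost every loading matrix, the threshold $r/2$ is exact. Above it we estimate the mean, the loadings, the noise level, the rank and the imputation law consistently. When the pivots are hidden among fully observed variables, the minimax risk for the covariance is of order $1$, $(\log n)^{-1/2}$ or $n^{-1/2}$, and we locate both transitions. For sparse mechanisms with no pivot we obtain a second identifiability threshold, at $\sqrt p$.
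\end{abstract}

\section{Introduction}

What can be learned from an incomplete data set depends on why its values are missing. In the classification of Rubin \cite{rubin}, the hardest case is that of MNAR data, where the probability of seeing a value may depend on values that are not seen. Even a Gaussian variable with a logistic mechanism may then fail to be identifiable \cite{mdg}.

The usual remedy is a shadow variable, which is related to the incomplete variable but known not to enter its mechanism \cite{tang,dh,mt}. If every variable is self-masked, that is, if its absence depends on its own value only, the variables serve as shadow variables for one another. This goes back to Brown \cite{brown}. Li, Miao, Shpitser and Tchetgen Tchetgen \cite{li} prove a nonparametric result of this kind under completeness and overlap. They allow dependent masks and also treat prescribed blocks of variables. Other recent results assume that the mechanism is known \cite{bdgw} or exclude self-masking \cite{xie}. In all these works the analyst specifies which variables are absent from which mechanism. Searching for an unknown shadow variable has been studied for one incomplete response with fully observed covariates \cite{csf,wsf,zws}.

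The closest work is that of Sportisse, Boyer and Josse \cite{sbj}, on the PPCA model \cite{tb} with known rank $r$ and known noise level. Their Proposition~1 proves identifiability when every variable is either self-masked through a known monotone link or missing completely at random, with at least one of the second kind. They also consider mechanisms that depend on everything except $r$ known pivot variables. For these they give estimators but no identifiability theorem. Their covariance estimators require the noise to tend to zero, and they leave the estimation of the rank open.

\paragraph{Contributions.} We determine how many pivots PPCA needs when their positions are unknown.
\begin{itemize}
\item For $r\ge2$ and almost every loading matrix, $s$ unknown pivots guarantee identifiability if and only if $s>r/2$ (Theorem~\ref{th:main}). All variables may be MNAR, including the pivots. In rank two or three, self-masking is thus needed for two unspecified variables instead of all $p$.
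\item Without pivots, identifiability holds if each mask depends on at most $k<\sqrt p$ unknown variables and each variable enters at most $k$ masks. Projective planes show that this bound is exact for infinitely many $p$ (Theorem~\ref{th:sparse}). Self-masking is the case $k=1$.
\item Whenever $s>r/2$, we give strongly consistent estimators on compact parameter sets, at a fixed and unknown noise level. They include the rank and the imputation law (Theorem~\ref{th:cons}).
\item For fully observed pivots, we find the minimax rate for the covariance for every $s$ (Theorem~\ref{th:rates}).
\end{itemize}

\section{PPCA model with unknown pivots: identifiability thresholds}

\paragraph{Setting} The rows of the data matrix are $n$ independent copies of
\begin{equation}\label{eq:model}
Y=\alpha+B^TW+\epsilon\in\R^p,\qquad W\sim\mathcal N(0,I_r),\quad \epsilon\sim\mathcal N(0,\sigma^2I_p),
\end{equation}
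where $W$ and $\epsilon$ are independent, $\sigma>0$, and $B\in\R^{r\times p}$ has rank $r<p$. We write $\Sigma=B^TB+\sigma^2I$, $K=\Sigma^{-1}$, $\theta=(\alpha,\Sigma)$, and $f$ for the density of $Y$. The matrix $\Sigma$ determines $\sigma^2$, which is its smallest eigenvalue, and $r$. It determines $B$ up to left multiplication by an orthogonal matrix, which is all that complete data can do.

The mask $\Omega\in\{0,1\}^p$ has $\Omega_m=1$ when $Y_m$ is observed. Its coordinates are mutually independent given $Y$, with
\begin{equation}\label{eq:mech}
\mathbb P(\Omega_m=1\mid Y=y)=\pi_m(y),\qquad \pi_m:\R^p\to(0,1]\ \text{measurable}.
\end{equation}
We call $\pi=(\pi_m)$ a mechanism. No smoothness, monotonicity or uniform lower bound is assumed. The law of $\Omega$ together with the observed coordinates is denoted by $P_{\theta,\pi}$. Identities between functions hold almost everywhere.

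\begin{Def}[Pivot]
An index $j$ is a pivot of $\pi$ if $\pi_j$ depends on $y_j$ only and no other $\pi_m$ depends on $y_j$. For $1\le s\le p$, $\cP_s$ is the set of mechanisms with at least $s$ pivots.
\end{Def}

In Proposition~1 of \cite{sbj} all $p$ variables are pivots. In $\cP_s$, the other $p-s$ propensities are arbitrary functions of $p-s$ variables, and the set of pivots changes from one mechanism to another.

A parameter of rank $r\ge2$ is called \emph{regular} if the following hold.
\begin{enumerate}[label=\textbf{R\arabic*.}]
\item Any $r$ columns of $B$ are linearly independent.
\item The off-diagonal entries of $K$ are nonzero. So are its $2\times2$ minors with disjoint row and column sets.
\item Let $z\in\ker B$ have exactly $r+1$ nonzero entries, and obtain $v$ by setting some, but not all, of them to zero. Then $(Kv)_m\ne0$ for every $m$ outside the support of $z$.
\end{enumerate}
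For each $\sigma$, these conditions define an open set of matrices $B$ with Lebesgue-null complement (Lemma~\ref{lem:generic}). They do not involve the mechanism.

\paragraph{Identifiability with unknown pivots}

\begin{theorem}\label{th:main}
Let $\theta$ be regular, of rank $r\ge2$.
\begin{enumerate}[label=(\alph*)]
\item Suppose $2s>r$. Let $\pi,\pi'\in\cP_s$, and let $\theta'$ be any PPCA parameter of rank less than $2s$, regular or not, with any noise level. If $P_{\theta,\pi}=P_{\theta',\pi'}$, then $\theta=\theta'$ and $\pi=\pi'$.
\item Suppose $2s\le r$. There are $\pi,\pi'\in\cP_s$ and a regular $\theta'$, with the same rank and noise level, such that $P_{\theta,\pi}=P_{\theta',\pi'}$ and $\Sigma'\ne\Sigma$. Only one variable is incomplete, and its mean under $\theta'$ can be any real number.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:main} contains the proof. If $\pi$ and $\pi'$ share a pivot, the shadow-variable argument of \cite{dh,mt,li} applies. The new case is that of disjoint pivot sets, where the two mechanisms need not agree on any shadow variable for the remaining masks. If the $2s$ loading vectors of these sets are independent, the effects of the two sets can be rescaled in opposite directions without changing the observed law. If they are dependent, some combination of the $2s$ variables is pure noise under both models, and we show that this forces the models to coincide.

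\paragraph{Identifiability without pivots} Call $\pi$ \emph{$k$-sparse} if there are sets $S_m\ni m$ of size at most $k$ such that $\pi_m$ depends on $y_{S_m}$ only, and every index lies in at most $k$ of these sets. The sets are unknown.

\begin{theorem}\label{th:sparse}
\begin{enumerate}[label=(\alph*)]
\item Let $\theta,\theta'$ be nondegenerate Gaussian parameters and let $\pi,\pi'$ be $k$-sparse. Suppose each row of $K$ has at least $k^2$ nonzero off-diagonal entries. If $P_{\theta,\pi}=P_{\theta',\pi'}$, then $\theta=\theta'$ and $\pi=\pi'$. In particular, $k<\sqrt p$ suffices when $K$ has no zero entry.
\item Let $p=\nu^2+\nu+1$ with $\nu$ a prime power, and let $k=\nu+1=\lceil\sqrt p\,\rceil$. There are two rank-one PPCA models with $k$-sparse mechanisms and the same observed law, such that $\alpha\ne\alpha'$, $\Sigma\ne\Sigma'$, and neither precision matrix has a zero entry.
\end{enumerate}
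\end{theorem}

This is proved in Appendix~\ref{app:sparse}. Applying (a) with $k=1$ to correlated pairs of variables identifies their propensities, after which all bivariate laws are identified. This uses only pairwise independence of the masks. It recovers Proposition~1 of \cite{sbj}, whose proof also needs each MNAR variable to be correlated with another variable.

\section{Estimators and their guarantees}\label{sec:est}

\subsection{A first example: known and observed pivots}

We begin with the setting used for estimation in \cite{sbj}, where two identities give a closed formula.

\begin{lem}\label{lem:rows}
Let $T$ be the inverse covariance matrix of $Y$ given that the row is complete, and let $L=\sigma^{-2}I-K$.
\begin{enumerate}[label=(\roman*)]
\item If $j$ is a pivot and $\pi_j=1$, then $T_{j\cdot}=K_{j\cdot}$.
\item Under R1, $L=L_{\cdot J}L_{JJ}^{-1}L_{J\cdot}$ for every set $J$ of $r$ indices.
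\end{enumerate}
\end{lem}

Part (ii) is the Nystr\"om formula. Given $r$ known and observed pivots, invert the empirical covariance of the complete rows, keep the rows of the pivots, and fill in the rest by (ii). The noise level is the smallest eigenvalue of the covariance of any $r+1$ fully observed variables. These operations are locally Lipschitz, so $\Sigma$ is estimated at rate $n^{-1/2}$ for fixed $\sigma$.

\subsection{Estimation and imputation in the general case}

Fix $s$. Let $\Theta=\bigcup_{2\le r<2s}\Theta_r$, where each $\Theta_r$ is a compact set of regular parameters of rank $r$.

\begin{Def}[Estimation and imputation]\leavevmode
\begin{enumerate}
\item For each pattern $\omega$, seen $N_\omega$ times, form the histogram of the observed coordinates on cubes of side $N_\omega^{-1/(2p)}$. Weight these histograms by $N_\omega/n$ to obtain a law $\widehat P$.
\item Choose $(\hat\theta,\hat\pi)\in\Theta\times\cP_s$ that minimizes $\|P_{\theta,\pi}-\widehat P\|_{\rm TV}$ up to $1/n$.
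\item Read $\hat\sigma^2$, $\hat r$ and $\hat B$ from the spectral decomposition of $\hat\Sigma$. Impute a row from the law, under $(\hat\theta,\hat\pi)$, of its missing values given its observed values and its mask.
\end{enumerate}
\end{Def}

Here and below, approximate minimizers are taken from a fixed countable dense family, so that they are measurable.

\begin{theorem}[Consistency]\label{th:cons}
Suppose $(\theta,\pi)\in\Theta\times\cP_s$. Almost surely, $\hat\theta\to\theta$, $\hat r=r$ for all large $n$, and the fitted law of $(Y,\Omega)$ converges to the true one in total variation. The total variation distance between the fitted and true imputation laws, averaged over a new row, also tends to zero.
\end{theorem}

The proof is in Appendix~\ref{app:cons}.

\subsection{Minimax rates}

Let $\cO$ be a known set of $p_0$ fully observed variables, and let $\cM$ be the set of the other $d=p-p_0$. Assume $\min(p_0,d)>r\ge1$. Let $(\alpha,B,\sigma)$ range over a compact set with nonempty interior on which $\sigma>0$ and R1 holds. For $1\le s\le p_0$, let $\cC_s$ consist of the models with such a parameter in which at least $s$ unknown members of $\cO$ are pivots and a row is complete with probability at least $\eta$.

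\begin{theorem}[Rates]\label{th:rates}
For every sufficiently small fixed $\eta>0$, as $n\to\infty$,
\[
\inf_{\hat\Sigma}\sup_{\cC_s}\mathbb E\|\hat\Sigma-\Sigma\|\asymp
\begin{cases}
1&\text{if } s<r,\\
(\log n)^{-1/2}&\text{if } r\le s<(p_0+r)/2,\\
n^{-1/2}&\text{if } s\ge(p_0+r)/2.
\end{cases}
\]
The constants depend on $p$, $\eta$ and the compact set. For every $s$, the minimax risk for $\alpha$ is bounded away from zero.
\end{theorem}

The proof is in Appendix~\ref{app:rates}. Thus identifiability needs more than $r/2$ pivots, while uniformly consistent estimation of $\Sigma$ needs $r$. The last threshold is analogous to the majority rule for invalid instruments \cite{kang}. Logarithmic rates caused by Gaussian tails also occur under realisable contamination \cite{ma}.

The proof also shows that, if the masks may be dependent given $Y$, the mean is not identifiable even when all of $\cO$ is known to consist of pivots. The general mechanism of \cite{sbj} permits this dependence. Their Assumption A3, under which their mean estimator is consistent, is therefore a real restriction.

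\section*{Conclusion}

The number of self-masked variables that PPCA needs is governed by its rank and not by its dimension: $\lfloor r/2\rfloor+1$ pivots suffice, they need not be known, and fewer do not suffice. Two questions remain. Theorem~\ref{th:main} does not cover rank one, where Step~4 of its proof fails. Also, our estimators for unknown pivots are minimum-distance estimators, and we give no efficient algorithm for computing them.

\appendix
\section{Proof of Theorem~\ref{th:main}}\label{app:main}

\subsection{Preliminaries}

Write $[p]=\{1,\dots,p\}$, $\bar S=[p]\setminus S$, and $\R^S$ for the vectors of $\R^p$ supported on $S$. A function \emph{ignores} $y_j$ if it does not depend on it. It is \emph{invariant along} $u$ if $g(\cdot+tu)=g$ for every real $t$. Put $\Delta_ug=g(\cdot+u)-g$. Primes refer to a second model, and we set
\[
\psi=\log(f/f'),\qquad D=K'-K,
\]
so that $\psi$ is a quadratic polynomial with Hessian $D$.

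The sub-probability density of $Y_S$ on the event that all of $S$ is observed is
\[
F_S(y_S)=\int f(y)\prod_{m\in S}\pi_m(y)\,dy_{\bar S}.
\]
The observed law determines the family $(F_S)$. By inclusion--exclusion, the converse also holds.

\begin{lem}\label{lem:generic}
For $2\le r<p$ and $\sigma>0$, the regular matrices $B$ form an open set with null complement.
\end{lem}
\begin{proof}
The map $B\mapsto\Lambda=\sigma^{-1}(\sigma^2I+BB^T)^{-1/2}B$ is a diffeomorphism onto $\{\|\Lambda\|_{\rm op}<1/\sigma\}$, with inverse $B=\sigma(\sigma^{-2}I-\Lambda\Lambda^T)^{-1/2}\Lambda$. We have $\ker\Lambda=\ker B$ and, by the Woodbury identity,
\begin{equation}\label{eq:wood}
K=\sigma^{-2}I-\Lambda^T\Lambda.
\end{equation}
Write the vector $z$ of R3 by Cramer's rule. Then R1--R3 say that finitely many polynomials in the columns $\lambda_j$ of $\Lambda$ do not vanish. It remains to see that none is the zero polynomial. This is clear for R1 and for the entries of $K$. For a minor with rows $\{l,m\}$ and columns $\{i,j\}$, take $\lambda_l=\lambda_i$ and $\lambda_m=\lambda_j$ orthogonal and nonzero. For R3, $(Kv)_m=-\lambda_m^T\Lambda v$, where $\Lambda v$ does not involve $\lambda_m$ and is nonzero under R1.
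\end{proof}

The next lemma is the classical completeness of exponential families, as used for shadow variables.

\begin{lem}\label{lem:shadow}
Let $f$ be a Gaussian density with precision $K$, and let $u_m=0$. Let $q=fab$, where $a>0$ ignores $y_m$ and $b>0$ is invariant along $u$. For every $t$ there is a positive function $\gamma_t$ such that
\begin{equation}\label{eq:tilt}
q(y+tu)=\gamma_t(y_{-m})\,e^{-t(Ku)_my_m}\,q(y).
\end{equation}
Suppose also that $(Ku)_m\ne0$. If $g$ is invariant along $u$ and $\int gq\,dy_m$ converges absolutely and vanishes for almost every $y_{-m}$, then $g=0$.
\end{lem}
\begin{proof}
Equation \eqref{eq:tilt} follows from $f(y+tu)/f(y)=\exp\{-tu^TK(y-\alpha)-t^2u^TKu/2\}$. Translate the identity $\int gq\,dy_m=0$ by $tu$. For almost every $y_{-m}$ we get $\int gq\,e^{-t(Ku)_my_m}dy_m=0$, with absolute convergence, for all rational $t$. The two-sided Laplace transform of $y_m\mapsto gq$ is therefore entire and identically zero.
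\end{proof}

\subsection{Proof of part (a)}

We prove a stronger statement, which will also give consistency.

\begin{prop}\label{prop:compare}
Let $\theta$ be regular of rank $r$, with $2\le r<2s$, and let $\theta'$ be a PPCA parameter of rank less than $2s$. Let $J$ and $J'$ be sets of $s$ pivots of $\pi$ and $\pi'$. Put $q=f'\prod_m\pi'_m$, and assume:
\begin{enumerate}[label=\textup{(H\arabic*)}]
\item $q=fh\prod_{j\in J}\pi_j$ for a positive function $h$ that ignores $y_J$;
\item $\int (q/\pi_m)\,dy_m=\int (q/\pi'_m)\,dy_m$ for every $m$;
\item $F_S\le F'_S$ for every $S$.
\end{enumerate}
Then $\theta=\theta'$ and $\pi=\pi'$.
\end{prop}

If the observed laws agree, then $q=f\prod_m\pi_m$ and both sides of (H2) equal $F_{[p]\setminus\{m\}}$. So the three hypotheses hold, and part (a) follows.

\begin{proof}
It suffices to show $\pi=\pi'$. Indeed, (H3) with $S=[p]$ then gives $f\le f'$, hence $f=f'$. Note that the right side of (H2) is $F'_{[p]\setminus\{m\}}$, which is finite almost everywhere.

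\paragraph{Step 1: the masks of the pivots.} Let $l\ne m$, with at least one of them in $J$. By (H1), $q/f$ is the product of a function that ignores $y_m$ and a function that ignores $y_l$. Also $K_{ml}\neq0$ by R2. Apply Lemma~\ref{lem:shadow} with $u=e_l$ and $g=1/\pi_m-1/\pi'_m$. This gives
\begin{equation}\label{eq:rule}
\text{if $\pi_m$ and $\pi'_m$ both ignore $y_l$, then $\pi_m=\pi'_m$.}
\end{equation}
Suppose there is $j\in J\cap J'$. Then \eqref{eq:rule} applies to each $m\ne j$ with $l=j$, and to $m=j$ with any $l\ne j$, and we are done.

From now on $J\cap J'=\emptyset$. Put $U=J\cup J'$ and $R=\bar U$. Use \eqref{eq:rule} with $m\in J$, $l\in J'$, and then with $m\in J'$, $l\in J$. For every $j\in U$ we get $\pi_j=\pi'_j$, and this is a function of $y_j$ alone. We may assume $R\ne\emptyset$. With $a=\prod_{j\in U}\pi_j$,
\begin{equation}\label{eq:fact}
q=faH=f'aH',\qquad H=h\Big/\prod_{j\in J'}\pi_j,\qquad H'=\prod_{m\in R}\pi'_m.
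\end{equation}
Here $H$ ignores $y_J$ and $H'$ ignores $y_{J'}$. Apply $\Delta_{e_j}\Delta_{e_{j'}}$ to $\psi=\log H'-\log H$, for $j\in J$ and $j'\in J'$. This gives
\begin{equation}\label{eq:cross}
D_{JJ'}=0.
\end{equation}

\paragraph{Step 2: a direction of pure noise.} By (H3) with $S=U$, the marginal densities satisfy $f_Ua\le f'_Ua$. Hence $\Sigma_{UU}=\Sigma'_{UU}$. Since $|U|=2s$ exceeds both ranks, comparing smallest eigenvalues gives $\sigma=\sigma'$.

Choose $r+1$ indices of $U$, with at least one in $J$ and one in $J'$. By R1 there is $z\in\ker B$ with exactly this support. Then
\[
|B'z|^2=z^T(\Sigma'-\sigma^2I)z=z^T(\Sigma-\sigma^2I)z=0.
\]
So $Kz=K'z=\sigma^{-2}z$, and $Dz=0$. Write $z=v-v'$ with $v\in\R^J$ and $v'\in\R^{J'}$. Then $Dv=Dv'$, and \eqref{eq:cross} gives $v^TDv=v^TDv'=0$.

It follows that $\psi(y+tv)=\psi(y)+t\ell(y)$, where $\ell=v^T\nabla\psi$ is affine with gradient $Dv$. Since $H'=He^\psi$, for almost every $y$ we have $H'(y+tv)=H'(y)e^{t\ell(y)}$ for all $t\in\mathbb Z$. But $0<H'\le1$, so $\ell=0$. Thus $H'$ is invariant along $v$, and $Dv=Dv'=0$. In particular $K'v'=Kv'=Kv-\sigma^{-2}z$. By R3,
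\begin{equation}\label{eq:nonzero}
(K'v')_m=(Kv)_m\ne0\qquad(m\in R).
\end{equation}

\paragraph{Step 3: each $\pi'_m$ depends on $y_J$ through one linear form.} Let $m\in R$, and let $u\in\R^J$ satisfy $(Ku)_m=0$. By \eqref{eq:tilt} and the first factorization in \eqref{eq:fact}, $q(y+u)=\gamma_1(y_{-m})q(y)$. Translate (H2) by $u$, cancel $\gamma_1$, and recall that $\pi_m$ ignores $y_J$. We obtain
\[
\int\frac{q(y)}{\pi'_m(y+u)}\,dy_m=\int\frac{q(y)}{\pi_m(y)}\,dy_m=\int\frac{q(y)}{\pi'_m(y)}\,dy_m<\infty.
\]
The function $g=\Delta_u(1/\pi'_m)$ is invariant along $v'$. Lemma~\ref{lem:shadow} applies in the direction $v'$, by the second factorization in \eqref{eq:fact} and by \eqref{eq:nonzero}. So $g=0$. With $g_m=\log\pi'_m$, we have shown
\begin{equation}\label{eq:ridge}
\Delta_ug_m=0\quad\text{whenever $m\in R$, $u\in\R^J$ and $(Ku)_m=0$.}
\end{equation}

\paragraph{Step 4: separating the factors of $H'$.} We use the differencing argument from the proof of the Darmois--Skitovich theorem \cite{klr}. Fix $m\in R$ and $t\in\R$. By Step~2,
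\begin{equation}\label{eq:sum}
\sum_{l\in R}\Delta_{tv}\,g_l=0.
\end{equation}
Since $2s>r\ge2$, we have $s\ge2$. For $l\in R\setminus\{m\}$, the rows $K_{lJ}$ and $K_{mJ}$ are therefore independent, by R2. Choose $u_l\in\R^J$ with $(Ku_l)_l=0$ and $(Ku_l)_m=t(Kv)_m$. By \eqref{eq:ridge},
\[
\Delta_{u_l}g_l=0,\qquad \Delta_{u_l}g_m=\Delta_{tv}g_m.
\]
Difference operators commute, so applying $\prod_{l\ne m}\Delta_{u_l}$ to \eqref{eq:sum} leaves $\Delta_{tv}^{|R|}g_m=0$. For almost every $y$, the sequence $i\mapsto g_m(y+itv)$ is thus a polynomial on $\mathbb Z$. It lies in $[\log H'(y),0]$, because $H'\le\pi'_m\le1$ and $H'$ is invariant along $v$. Hence it is constant.

So $\pi'_m$ is invariant along $v$, and so is $\pi_m$. Apply Lemma~\ref{lem:shadow} to $q=faH$ with $u=v$ and $g=1/\pi_m-1/\pi'_m$. By (H2) and \eqref{eq:nonzero}, $\pi_m=\pi'_m$.
\end{proof}

\subsection{Proof of part (b)}

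Since $2s\le r<p$, we can choose disjoint sets $J,J'$ of size $s$ and an index $m$ outside both. Let $b$ be column $m$ of $B$, let $B_0$ consist of the other columns, and put $\Gamma=(\sigma^2I+B_0B_0^T)^{-1}$. Given $Y_{-m}$, the variable $Y_m$ has density $\varphi(\rho(y))/\tau$, where $\varphi$ is the standard normal density and
\[
\tau^2=\sigma^2(1+b^T\Gamma b),\qquad \xi=\Gamma b/\tau,\qquad
\rho(y)=\frac{y_m-\alpha_m}{\tau}-\xi^TB_0(y_{-m}-\alpha_{-m}).
\]
Up to linear changes of variables, $b\mapsto\xi$ is the map $x\mapsto x/\sqrt{1+|x|^2}$. It is thus a homeomorphism onto an open set.

The columns of $B$ indexed by $J\cup J'$ are independent by R1. So for $c<1$ close to $1$ there is $\xi'$ close to $\xi$ with
\[
B_J^T\xi'=c\,B_J^T\xi,\qquad B_{J'}^T\xi'=c^{-1}B_{J'}^T\xi.
\]
Define $\theta'$ by replacing $b$ with the preimage $b'$ of $\xi'$, and $\alpha_m$ with any real number. It is regular by Lemma~\ref{lem:generic}. Moreover $B_J^T\xi=-K_{Jm}/\sqrt{K_{mm}}$ is nonzero and has been multiplied by $c$, so $\Sigma'\ne\Sigma$.

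Let every variable other than $m$ be fully observed. With $\kappa=1/\max(\tau,\tau')$, set
\[
\pi_m=\kappa\tau\exp\Big\{-\frac{(\rho'-c\rho)^2}{2(1-c^2)}\Big\},\qquad
\pi'_m=\kappa\tau'\exp\Big\{-\frac{(\rho-c\rho')^2}{2(1-c^2)}\Big\}.
\]
The first ignores $y_J$ and the second ignores $y_{J'}$, so both mechanisms are in $\cP_s$. The density $f_{-m}$ of $Y_{-m}$ is the same in both models, and
\[
f\pi_m=\kappa\,\varphi(0)\,f_{-m}\exp\Big\{-\frac{\rho^2-2c\rho\rho'+\rho'^2}{2(1-c^2)}\Big\}=f'\pi'_m.
\]
Every $F_S$ is a marginal of $f_{-m}$ or of $f\pi_m$. The observed laws therefore agree. \qed

\section{Proof of Theorem~\ref{th:sparse}}\label{app:sparse}

\paragraph{Part (a).} Let $q=f\prod_l\pi_l=f'\prod_l\pi'_l$, and fix $m$. At most $(k-1)+k(k-1)=k^2-1$ indices other than $m$ lie in $S'_m$ or in a set $S_l$ containing $m$. So there is $j\ne m$ outside all these sets with $K_{mj}\ne0$. Let $b$ be the product of the $\pi_l$ with $m\in S_l$, and let $a$ be the product of the others. Then $a$ ignores $y_m$, while $b$, $\pi_m$ and $\pi'_m$ ignore $y_j$. Since $F_{[p]\setminus\{m\}}=F'_{[p]\setminus\{m\}}$, Lemma~\ref{lem:shadow} with $u=e_j$ gives $\pi_m=\pi'_m$. This holds for every $m$, so $f=f'$.

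\paragraph{Part (b).} Let $N$ be the incidence matrix of a projective plane of order $\nu$. Each row and column contains $k$ ones, and
\[
NN^T=N^TN=\nu I+\mathbf 1\mathbf 1^T,\qquad \|N\|_{\rm op}=k.
\]
A regular bipartite graph has a perfect matching, so we may assume $N_{mm}=1$ for all $m$. For $0<\gamma<1/k$, let $(X,X')$ be centered Gaussian with precision matrix
\[
\begin{pmatrix}I&-\gamma N^T\\-\gamma N&I\end{pmatrix}.
\]
Both marginals have precision $(1-\gamma^2\nu)I-\gamma^2\mathbf 1\mathbf 1^T$. Thus $Y=X$ and $Y'=\mathbf 1+2X'$ follow rank-one PPCA models with different means, different covariances and no zero precision entry.

Given $Y$, the coordinates of $Y'$ are independent, and the law of $Y'_m$ depends only on the $Y_l$ with $N_{ml}=1$. Let $\pi_m(y)$ be the conditional density of $Y'_m$ given $Y=y$, evaluated at $y_m$. Define $\pi'_m$ by exchanging $Y$ and $Y'$. The conditional variances are $4$ and $1$, so these functions take values in $(0,1)$. Both mechanisms are $k$-sparse. By conditional independence, $F_S(y_S)$ is the joint density of $(Y_S,Y'_S)$ at the point $(y_S,y_S)$. So is $F'_S(y_S)$, and the observed laws agree. \qed

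\section{Proofs for Section~\ref{sec:est}}

Throughout, $\Pi=\prod_m\pi_m$ is the conditional probability that a row is complete.

\subsection{Proof of Lemma~\ref{lem:rows}}

The variable $\zeta=(K(Y-\alpha))_j$ is $\mathcal N(0,K_{jj})$ and independent of $Y_{-j}$. This remains true given that the row is complete, because $\Pi$ ignores $y_j$. Since $Y_j-\zeta/K_{jj}$ is a function of $Y_{-j}$, the conditional covariance of $\zeta$ and $Y$ is $e_j^T$. That is, $K_{j\cdot}T^{-1}=e_j^T$, which proves (i). For (ii), \eqref{eq:wood} holds in any rank and gives $L=\Lambda^T\Lambda$. The matrix $\Lambda_J$ is invertible by R1, and the formula follows. \qed

\subsection{Proof of Theorem~\ref{th:cons}}\label{app:cons}

Denote the true model by $(\theta',\pi')$ and the estimate by $(\theta_n,\pi_n)$. For a sample of size $N$ from any density on $\R^k$, the cubic histogram of side $h_N$ converges almost surely in $L^1$ if $h_N\to0$ and $Nh_N^k\to\infty$ \cite[Chapter~3]{dg}. Applying this to each pattern shows that $\widehat P$, and hence $P_{\theta_n,\pi_n}$, converges to $P_{\theta',\pi'}$ in total variation almost surely. We work on this event. It suffices to show that every subsequence has a further subsequence along which the conclusions hold.

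\paragraph{A limit model.} Passing to a subsequence, we may assume that the $\pi_n$ share a set $J$ of $s$ pivots and that $\theta_n\to\theta$ within a single $\Theta_r$. We may also assume that $F_{n,S}\to F'_S$ in $L^1$ and almost everywhere, for every $S$. By compactness, the $f_n$ are bounded by one integrable function. With $q=f'\Pi'$,
\[
\Pi_n\to q/f>0,\qquad \pi_{n,j}=F_{n,\{j\}}/f_{n,j}\to F'_{\{j\}}/f_j>0\quad(j\in J),
\]
where $f_j$ is the marginal density of $Y_j$. In particular $E=\sup_n1/\Pi_n$ is finite almost everywhere.

The functions $w_{n,m}=1/\pi_{n,m}$ lie in $[1,E]$. So the vectors $w_n=(w_{n,m})_m$ are bounded in $L^2(\lambda)^p$, where $d\lambda=E^{-2}f\,dy$. Along a further subsequence they converge weakly to some $w$. By Mazur's lemma, there are convex combinations of $w_n,w_{n+1},\dots$ that converge to $w$ in norm, and we may choose them to converge almost everywhere. Put $\pi_m=1/w_m$. This is a mechanism with pivots $J$, and $\pi_j=\lim\pi_{n,j}$ for $j\in J$.

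\paragraph{Hypotheses of Proposition~\ref{prop:compare}.} Condition (H1) holds with $h=\lim\prod_{m\notin J}\pi_{n,m}$.

For (H2), take the same convex combinations of the functions $f_n\Pi_nw_{n,m}\le f_n$. They converge to $qw_m$ almost everywhere, and in $L^1$ by domination. Their integrals in $y_m$ are convex combinations of the $F_{n,[p]\setminus\{m\}}$, which converge to $F'_{[p]\setminus\{m\}}$. This is (H2).

For (H3), the map $x\mapsto\prod_{m\in S}x_m^{-1}$ is convex on the positive orthant. So the same combinations of $f_n\prod_{m\in S}\pi_{n,m}$ have lower limit at least $f\prod_{m\in S}\pi_m$. Fatou's lemma in $y_{\bar S}$ gives $F_S\le F'_S$.

We conclude that $\theta=\theta'$ and $\pi=\pi'$. In particular, the rank is correct along the subsequence.

\paragraph{Mechanism and imputation.} Put $x_{n,m}=\pi_mw_{n,m}$. Weak convergence gives $\int(x_{n,m}-1)\,d\lambda\to0$. Also $\sum_m\log x_{n,m}=\log(\Pi/\Pi_n)$ tends to zero almost everywhere and is bounded in absolute value by $\log E\in L^1(\lambda)$. Hence
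\[
\sum_m\int(x_{n,m}-1-\log x_{n,m})\,d\lambda\to0.
\]
The function $x-1-\log x$ is nonnegative and bounded away from zero outside any neighbourhood of $1$. So $\pi_{n,m}\to\pi_m$ in $\lambda$-measure, and hence in $L^1(f\,dy)$. The fitted law $Q_n$ of $(Y,\Omega)$ therefore converges to the true law $Q$ in total variation. Finally, if $Z$ denotes the observed data of a row, the triangle inequality gives
\[
\mathbb E_Q\|Q_n(\cdot\mid Z)-Q(\cdot\mid Z)\|_{\rm TV}\le2\|Q_n-Q\|_{\rm TV},
\]
which proves the last claim. \qed

\subsection{Proof of Theorem~\ref{th:rates}}\label{app:rates}

The positive constants $c,C$ depend only on $p$, $\eta$ and the compact set, and may change from line to line.

\subsubsection*{Upper bounds}

Let $\mu$ be the measure with density $f\Pi$. Define the distance between two observed laws as the supremum of their differences over the following quantities: the moments of order at most two of $Y_\cO$, those of $\mu$ (including its mass), and the values $\mu(A)$ for axis-parallel boxes $A$. The moments have bounded variances and boxes form a Vapnik--Chervonenkis class. So the empirical law is at expected distance at most $Cn^{-1/2}$ from the true law \cite[Sections~2.6 and~2.14]{vw}. The same then holds for a member of $\cC_s$ that is closest to the empirical law up to $1/n$. Its covariance is our estimator.

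Consider two members of $\cC_s$ at distance at most $\delta$, with sets $J,J'\subset\cO$ of $s$ pivots. We show that, for small $\delta>0$,
\begin{equation}\label{eq:modulus}
\|\Sigma-\Sigma'\|\le C\delta\ \text{ if }2s-p_0\ge r,\qquad
\|\Sigma-\Sigma'\|\le\frac{C}{\sqrt{\log(1/\delta)}}\ \text{ if }s\ge r.
\end{equation}
The loss is bounded, and the distance exceeds $n^{-1/4}$ with probability at most $Cn^{-1/4}$. So \eqref{eq:modulus} gives the upper bounds.

\paragraph{Overlapping pivots.} Since $p_0>r$, $\sigma^2$ is the smallest eigenvalue of $\Sigma_{\cO\cO}$. Thus $\|\Sigma_{\cO\cO}-\Sigma'_{\cO\cO}\|+|\sigma^2-\sigma'^2|\le C\delta$. The complete-case law has density at most $f/\eta$, so its covariance is bounded above and below. Hence $\|T-T'\|\le C\delta$. By Lemma~\ref{lem:rows}(ii) and compactness, for any set $I$ of $r$ indices,
\begin{equation}\label{eq:lip}
\|\Sigma-\Sigma'\|\le C(\delta+\|D_{I\cdot}\|).
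\end{equation}
If $2s-p_0\ge r$, we may take $I\subset J\cap J'$. Lemma~\ref{lem:rows}(i) then gives $\|D_{I\cdot}\|\le C\delta$, and the first bound follows.

\paragraph{Arbitrary pivots, $s\ge r$.} Lemma~\ref{lem:rows}(i) and symmetry still give $\|D_{JJ'}\|\le C\delta$. Fix $j\in J$. By R1 there is $v'\in\R^{J'}$ with $|v'|\le C$ and $z=e_j-v'\in\ker B$. Then $|B'z|^2=z^T(\Sigma'-\sigma'^2I)z\le C\delta$. Since $Kz=\sigma^{-2}z$ and $K'z=\sigma'^{-2}(z-K'B'^TB'z)$, we get $|Dz|\le C\sqrt\delta$. Therefore
\[
|D_{jj}|\le|e_j^TDz|+|e_j^TDv'|\le C\sqrt\delta.
\]

Let $\varepsilon=|D_{j\cdot}|$, which we may assume positive. This is the norm of the gradient of the affine function $\ell=\partial_j\psi$. Choose a constant $M\ge1$ with $\mu([-M,M]^p)\ge\eta/2$. The slab $\{|\ell|\le c_1\varepsilon\}$ has width $2c_1$, so its $\mu$-measure is at most $\eta/4$ for a small constant $c_1$.

Let $t=c_2\sqrt{\log(1/\delta)}$, with $c_2$ chosen below and $\delta$ small enough that $t\ge1$. Divide $[-M,M]^p$ into equal cubes of side between $1/(2t)$ and $1/t$. The cubes not contained in the slab carry mass at least $\eta/4$. So one of them, $A$, satisfies $\mu(A)\ge c|A|$ and contains a point $y^0$ with $|\ell(y^0)|>c_1\varepsilon$. Since $f$ is bounded, $\int_A\Pi\ge c|A|$.

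Translate $A$ and $y^0$ by $\operatorname{sign}(\ell(y^0))\,te_j$ to obtain $A^1$ and $y^1$. On $A^1$ the gradients of $\log f$ and $\log f'$ are at most $Ct$, so these functions oscillate by at most $C$. As $\Pi$ ignores $y_j$ and $\Pi'\le1$,
\[
\mu(A^1)\ge c f(y^1)|A|\ge e^{-Ct^2},\qquad \mu'(A^1)\le Cf'(y^1)|A|.
\]
The constants here do not depend on $c_2$. Choose $c_2$ so that $e^{-Ct^2}\ge2\delta$ for small $\delta$. Then $\mu'(A^1)\ge\mu(A^1)/2$, and so $\psi(y^1)\le C$. On the other hand,
\[
\psi(y^1)=\psi(y^0)+t|\ell(y^0)|+\tfrac12t^2D_{jj}\ge-C+c_1\varepsilon t-Ct^2\sqrt\delta.
\]
Hence $\varepsilon\le C/t$ for every $j\in J$. Now \eqref{eq:lip} with $I\subset J$ gives the second bound in \eqref{eq:modulus}.

\subsubsection*{Lower bounds}

We use Le Cam's two-point method, with the loss truncated at $1$. The bound $n^{-1/2}$ follows from complete data with two values of $\sigma^2$ at distance $cn^{-1/2}$.

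For the other bounds we first use \emph{block mechanisms}. Under such a mechanism, all of $Y_\cM$ is observed with probability $\kappa(y)$, and otherwise all of it is missing. We return to mechanisms of the form \eqref{eq:mech} at the end. Fix an interior point $(\alpha,B,\sigma)$ and write $x=y-\alpha$.

\paragraph{Covariance.} If $s<r$, take $J=J'\subset\cO$ of size $s$. If $r\le s<(p_0+r)/2$, take $J,J'\subset\cO$ of size $s$ with the smallest possible intersection. In both cases $I=J\cap J'$ has at most $r-1$ elements.

The space $V=\{u\in\R^\cM:(Ku)_I=0\}$ has dimension at least $d-r+1$. It contains $V_0=\R^\cM\cap\ker B$, which has dimension $d-r\ge1$. Choose unit vectors $u_0\in V_0$ and $u_1\in V\cap V_0^\perp$. Let $G$ be the rotation by a small angle $\varepsilon$ in their plane, and define $\theta'$ by $(\alpha,BG^T,\sigma)$. Then
\[
\|\Sigma'-\Sigma\|\ge|(\Sigma'-\Sigma)u_0|=|B^TBu_1|\sin\varepsilon\ge c\varepsilon .
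\]
We have $K'=GKG^T$. The rotation fixes $\R^\cO$ pointwise, and it fixes $Ke_i$ for $i\in I$. So $D_{\cO\cO}=0$, $D_{I\cdot}=0$ and $\|D\|\le C\varepsilon$. The determinants agree, so $\psi=\frac12x^TDx$.

Put $\psi_1=x_J^TD_{J\cM}x_\cM$ and $\psi_2=\psi-\psi_1$. Then $\psi_1$ ignores $y_{J'}$ and $\psi_2$ ignores $y_J$. Define
\[
\chi=\tfrac14\,\mathbf 1\{|x_l|\le1\text{ for all }l\notin J\cup J'\},\qquad
\kappa=\min(1,\chi e^{-\psi_2}),\qquad\kappa'=\min(1,\chi e^{\psi_1}).
\]
Thus $\kappa$ ignores $y_J$ and $\kappa'$ ignores $y_{J'}$. Where $\chi>0$, we have $|\psi_1|+|\psi_2|\le C\varepsilon(1+|x_{J\triangle J'}|)$. For small $\varepsilon$, neither truncation is active outside the event $\mathcal E=\{|x_{J\triangle J'}|\ge c/\varepsilon\}$, and there $f\kappa=f'\kappa'$.

The event $\mathcal E$ depends only on $Y_\cO$, which has the same law in both models. So the two observed laws coincide outside $\mathcal E$. If $J=J'$, they are equal, and a constant $\varepsilon$ gives a constant lower bound. Otherwise their total variation distance is at most $Ce^{-c/\varepsilon^2}$. This is $o(1/n)$ when $\varepsilon$ is a small multiple of $(\log n)^{-1/2}$, which gives the logarithmic bound.

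\paragraph{Mean.} Take $J=J'=\cO$, $\Sigma'=\Sigma$ and $\alpha'=\alpha+\varepsilon u_0$, where $u_0$ is a unit vector of $V_0$. Since $Ku_0=\sigma^{-2}u_0$, the function $\psi$ depends on $y_\cM$ only. The same construction with $\psi_1=0$ and $\psi_2=\psi$ gives equal observed laws for a small constant $\varepsilon$.

In all these examples, $f\kappa=f'\kappa'\ge f/8$ on $\{\|x\|_\infty\le1\}$ for small $\varepsilon$. So a row is complete with probability at least a constant $2\eta_0$, which does not depend on $\eta$. We take $\eta\le\eta_0$.

\paragraph{Returning to independent masks.} We randomize the mechanism on a fine grid, as in \cite{rr}. Fix $n$ and one of the block models above, say $(\theta,\kappa)$, where $\kappa$ ignores $y_J$. Divide the space of $y_{\bar J}$ into cubes $A$ of side $\beta<1$, and attach independent uniform variables $\xi_A$ on $[0,1]$ to them. For all $m\in\cM$ and $y_{\bar J}\in A$, set
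\[
\pi_m(y)=1\ \text{ if }\xi_A<\kappa(y),\qquad \pi_m(y)=\beta\ \text{ otherwise}.
\]
Each realization satisfies \eqref{eq:mech} and has pivots $J$. Its complete-case probability is at least $\sum_A\int_{y_{\bar J}\in A}f\,\mathbf 1\{\xi_A<\kappa\}\,dy$. This sum has mean at least $2\eta_0$ and variance at most $\omega_\beta=\max_A\mathbb P(Y_{\bar J}\in A)$, which tends to zero with $\beta$. So the random model belongs to $\cC_s$ with probability tending to one.

Rows that fall in distinct cubes use independent variables $\xi_A$. The law of the sample, averaged over $(\xi_A)$, is therefore within $n^2\omega_\beta+nd\beta$ in total variation of its law under the block model. Letting $\beta\to0$ shows that the maximal truncated risk of any estimator over $\cC_s$ is at least its truncated risk under the block model. The lower bounds thus hold for $\cC_s$. \qed

\end{document}
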